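\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Char}{char}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\PGL}{PGL}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Linear ODE models identifiable on all of $\R^s$ are monomial up to univariate substitutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ovchinnikov and Soto call a parameter of an ODE model identifiable on a domain if the output determines a rational function of that parameter alone which is injective on the domain. Over the reals, this admits models that are not identifiable in the classical, complex sense. We determine which ones. All $s$ parameters are identifiable on $\R^s$ if and only if, after a bijective rational substitution in each parameter, the identifiable field is generated by the monomials of a lattice of odd index. For companion models with polynomial coefficients of degree at most a fixed $d\ge3$, we show that real identifiability of all parameters on a box is polynomial-time equivalent to classical global identifiability. A single parameter is less constrained. For algebraically independent polynomial coefficients in characteristic zero, we bound the number of critical values of its identifiable function by the number of factors of the Jacobian plus three. In positive characteristic, every sparse polynomial occurs in a small model, and identifiability of one parameter over a finite field given in the input is coNP-hard.
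\end{abstract}

\section{Introduction}
Before estimating the parameters of an ODE model, one wants to know whether the output determines them. The classical algebraic test asks whether each parameter is a rational function of the output and its derivatives. This amounts to uniqueness over $\CC$, and it rejects the model $x'=\alpha^3x$, $y=x$, although a real $\alpha$ is determined by $\alpha^3$. Ovchinnikov and Soto~\cite{OS} proposed a definition that accepts this model: it is enough to recover a rational function of $\alpha$ that is injective on the domain of interest. We ask which other models it accepts, and which functions of a parameter can appear in it.

Classical identifiability has a well-developed algorithmic theory. The local problem is solvable in randomized polynomial time~\cite{Sed}, and the global problem is treated by elimination and by computing in fields of rational functions~\cite{HOPY,DGHP,DP}. Hardness results concern uniqueness at every point; see~\cite{BKK} for polynomial maps and~\cite{ZJ} for hidden Markov models. The paper~\cite{OS} relates its definition to such an injectivity problem. However, the two properties differ (Example~\ref{ex:inj}), so the definition needs its own analysis. The closest algebraic work that we know concerns equations with separated variables~\cite{FM,BK} and reducible members of pencils~\cite{Stein,Vistoli,Bodin}.

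We classify the models in which all parameters are identifiable, on $\R^s$ for rational coefficients and on any product of domains for polynomial coefficients in characteristic zero (Theorem~\ref{thm:main}). The example $\alpha^3$ turns out to be typical: apart from univariate substitutions, the only ambiguity over $\CC$ is multiplication by roots of unity. There can be exponentially many complex solutions. Nevertheless, for polynomial coefficients of bounded degree, we can divide out this ambiguity in polynomial time, which makes the real and complex problems equivalent (Theorem~\ref{thm:complexity}).

We then consider a single parameter (Theorem~\ref{thm:one}). For odd $N$, both $\alpha^N+\alpha^{N-2}$ and $\alpha^N+\alpha$ are injective on $\R$. Among companion models with algebraically independent polynomial coefficients of degree at most five, the first is the identifiable function of $\alpha$ in a model with $O(\log N)$ states, while the second requires at least $(N-3)/4$ states. In a fixed characteristic $p>0$, the second needs only $O(\log N)$ states and degree $3p$.

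Section~\ref{sec:defs} contains the definitions and examples. The theorems are stated in Section~\ref{sec:main} and proved in Sections~\ref{sec:class}--\ref{sec:one}.

\section{Definitions}\label{sec:defs}
Let $\F$ be a finite field or a field of characteristic zero, let $\bm\alpha=(\alpha_1,\ldots,\alpha_s)$, and put $K=\F(\bm\alpha)$. Our models are
\begin{equation}\label{eq:sys}
\bm x'=A\bm x,\qquad \bm y=C\bm x,
\end{equation}
where $A$ and $C$ are matrices over $K$. We use the following notation and standard facts.
\begin{enumerate}
\item In the generic solution, the entries of $\bm x$ are indeterminates over $K$ and $\bm y^{(j)}=CA^j\bm x$. The entries of all $\bm y^{(j)}$ generate the field $\F\langle\bm y\rangle$ over $\F$. The \emph{identifiable field} is $k=\F\langle\bm y\rangle\cap K$.
\item For $\bm g\in K^n$, the \emph{companion model} $\Sigma_{\bm g}$ has the equations $x_j'=x_{j+1}$ for $j<n$, $x_n'=g_1x_1+\dots+g_nx_n$, and $y=x_1$.
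\item\label{it:pure} If $k_0\subset K_0$ are fields and $T$ is algebraically independent over $K_0$, then $k_0(T)\cap K_0=k_0$.
\item\label{it:scalars} For an algebraic extension $\F'/\F$ and a field $\F\subset E\subset K$, we have $\F'E=E\otimes_\F\F'$. So extension of scalars commutes with intersections, and inclusions can be tested after it.
\item By L\"uroth's theorem, a field $\F\subsetneq E\subset\F(\alpha_i)$ equals $\F(q)$ for some $q$. If $E$ contains a nonconstant polynomial, then $q$ can be chosen to be a polynomial, and $E\cap\F[\alpha_i]=\F[q]$; see~\cite[Chapter~1]{Schinzel}.
\item For a tuple $\bm q=(q_1,\ldots,q_s)$ and a lattice $\Lambda\subset\Z^s$, the field $\F(\bm q^\Lambda)$ is generated by the monomials $\bm q^\lambda=\prod_i q_i^{\lambda_i}$ with $\lambda\in\Lambda$.
\end{enumerate}

\begin{definition}[{Identifiability, \cite[Definition~2]{OS}}]\label{def:id}
Let $D_i\subset\F$ have at least two elements. The parameter $\alpha_i$ is \emph{identifiable on $D_i$} if some $f\in\F(\alpha_i)$ in the perfect closure of $k$ defines an injective map $D_i\to\F$. The model is \emph{identifiable on} $\bm D=D_1\times\dots\times D_s$ if this holds for all $i$.
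\end{definition}

In characteristic zero, the perfect closure of $k$ is $k$. For $\F=D_i=\CC$, one gets the classical condition $\alpha_i\in k$.

\begin{definition}
We call $\alpha_i$ \emph{separated} if $k\cap\F(\alpha_i)\ne\F$. In this case, we write $k\cap\F(\alpha_i)=\F(h_i)$ and call $h_i$ the \emph{identifiable function of $\alpha_i$}. It is unique up to a M\"obius transformation.
\end{definition}

Every $f$ in Definition~\ref{def:id} is a function of $h_i$, after raising it to a power of the characteristic if necessary. So an identifiable parameter is separated, and $h_i\colon D_i\to\PP^1(\F)$ is injective. The converse holds if $h_i$ has no pole in $D_i$.

\begin{definition}\label{def:inner}
Let $E_i$ be the smallest field with $\F\subset E_i\subset\F(\alpha_i)$ and $k\subset E_i(\alpha_j:j\ne i)$. If $E_i\neq\F$, a generator $q_i$ of $E_i$ is an \emph{inner function} of $\alpha_i$.
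\end{definition}

\begin{remark}\label{rem:inner}
To obtain $E_i$, write generators of $k$ as reduced fractions in the $\alpha_j$, $j\ne i$, with one coefficient of each denominator equal to $1$. The coefficients generate $E_i$. Hence $E_i$ commutes with extension of scalars. If $k=\F(\bm g)$ for a tuple of polynomials in which every $\alpha_i$ occurs, we always take the $q_i$ to be polynomials. The coefficients just described then lie in $\F[q_i]$ for every $i$, so $\bm g=\bm G(\bm q)$ for a tuple of polynomials $\bm G$ with $\deg\bm G\le\deg\bm g$.
\end{remark}

For one output, the identifiable field is known explicitly~\cite{OPT}. We include a proof that is valid in any characteristic.

\begin{lemma}\label{lem:io}
Suppose that~\eqref{eq:sys} has one output. Let $r$ be the dimension of the $K$-span of the rows $CA^j$, and write $CA^r=\sum_{j=1}^rg_jCA^{j-1}$. Then $k=\F(g_1,\ldots,g_r)$. If $A$ has polynomial entries, then the $g_j$ are polynomials. In particular, $\Sigma_{\bm g}$ has identifiable field $\F(\bm g)$.
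\end{lemma}
\begin{proof}
The linear forms $y,\ldots,y^{(r-1)}$ are algebraically independent over $K$. Consider the equations $y^{(r+i)}=\sum_jg_jy^{(i+j-1)}$, $0\le i<r$, as a linear system in the $g_j$. Its determinant is nonzero, since it becomes $\pm1$ at $(y,\ldots,y^{(r-1)})=(0,\ldots,0,1)$. Thus $\F\langle y\rangle=\F(\bm g)(y,\ldots,y^{(r-1)})$, and fact~\ref{it:pure} gives $k=\F(\bm g)$. The polynomial $T^r-\sum_j g_jT^{j-1}$ divides the characteristic polynomial of $A$, so the second claim follows from Gauss's lemma.
\end{proof}

\begin{example}
Let $g_i=\alpha_i^2\alpha_{i+1}$, with indices modulo $s$. Then $k=\R(\bm\alpha^\Lambda)$, and $\Z^s/\Lambda$ is cyclic of odd order $\ell=2^s-(-1)^s$. We have $h_i=\alpha_i^\ell$. So $\Sigma_{\bm g}$ is identifiable on $\R^s$, although $\ell$ complex parameter vectors fit a generic output.
\end{example}

\begin{example}\label{ex:inj}
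Let $P\ne0$ be a real polynomial, and let
\begin{equation}\label{eq:knap}
\bm g=\bigl(\alpha_1,\ldots,\alpha_{s-1},\ \alpha_sP(\alpha_1,\ldots,\alpha_{s-1})\bigr).
\end{equation}
This map is injective on $\R^s$ exactly when $P$ has no real zero. However, $k=K$ in either case, so $\Sigma_{\bm g}$ is always identifiable. The knapsack instances of~\cite{OS} have the form~\eqref{eq:knap}. They show that injectivity is hard, but the reduction $\bm g\mapsto\Sigma_{\bm g}$ in \cite[Lemma~1]{OS} does not transfer this hardness to Definition~\ref{def:id}. We use only the definition from~\cite{OS}.
\end{example}

\section{Main result}\label{sec:main}
\begin{theorem}[Main result]\label{thm:main}
Let $k$ be the identifiable field of a model~\eqref{eq:sys}.
\begin{enumerate}
\item[(a)] Let $\F=\R$. The model is identifiable on $\R^s$ if and only if $k=\R(\bm q^\Lambda)$, where $\Lambda\subset\Z^s$ has odd index and each $q_i\in\R(\alpha_i)$ is a bijection of $\PP^1(\R)$.
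\item[(b)] Let $\Char\F=0$, and let $k$ be generated by polynomials. All parameters are separated if and only if $k=\F(\bm q^\Lambda)$, where $\Lambda\subset\Z^s$ has finite index and each $q_i\in\F[\alpha_i]$ is nonconstant. In this case $h_i=q_i^{\ell_i}$, where $\ell_i$ is the order of the $i$th unit vector in $\Z^s/\Lambda$. The model is then identifiable on $\bm D$ if and only if each $q_i^{\ell_i}$ is injective on $D_i$.
\end{enumerate}
In both parts, the $q_i$ can be taken to be inner functions.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:suff}, \ref{lem:real}, and~\ref{lem:poly}.
\end{proof}

A \emph{box} is a product of nonempty open intervals with endpoints in $\Q\cup\{\pm\infty\}$. Let $\bm g$ range over tuples of expanded polynomials over $\Q$ of degree at most $d$, in any number of parameters, and put
\begin{align*}
L^d_{\R}&=\{(\bm g,\bm D)\mid \Sigma_{\bm g}\text{ is identifiable over $\R$ on the box }\bm D\},\\
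L^d_{\CC}&=\{\bm g\mid\CC(\bm g)=\CC(\bm\alpha)\}.
\end{align*}
Thus $L^d_\CC$ is classical global identifiability. Let $L_{\mathrm{lin}}$ consist of the models~\eqref{eq:sys} with one output and entries in $\Q[\bm\alpha]$ that are identifiable on $\R^s$; here exponents are written in unary. \emph{Field membership} asks whether $f_1,\ldots,f_m\in\CC(w_1,\ldots,w_n)$. The numerators and denominators of these rational functions are given by straight-line programs over $\Q$, with a degree bound in unary. This is the test underlying classical identifiability~\cite{DGHP}. We write $\le_p$ for Karp reducibility.

\begin{theorem}\label{thm:complexity}
\leavevmode
\begin{enumerate}
\item[(a)] For every fixed $d\ge3$, we have $L^d_\CC\le_pL^d_\R\le_pL^d_\CC$.
\item[(b)] The language $L_{\mathrm{lin}}$ reduces in randomized polynomial time to the conjunction of two instances of field membership.
\end{enumerate}
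\end{theorem}
\begin{proof}
Part (a) is Lemmas~\ref{lem:lower} and~\ref{lem:upper}, and part (b) is Lemma~\ref{lem:lin}.
\end{proof}

\begin{theorem}\label{thm:one}
Consider models $\Sigma_{\bm g}$ in which $g_1,\ldots,g_n$ are algebraically independent polynomials of degree at most $d$, and put $\alpha=\alpha_1$.
\begin{enumerate}
\item[(a)] Let $\Char\F=0$. Let $J$ be the gcd of the $n\times n$ minors of the Jacobian matrix of $\bm g$, and let $\nu$ be its number of distinct irreducible factors over $\overline\F$. If $\alpha$ is separated, then $h_1$ has at most $\nu+3\le n(d-1)+3$ critical values in $\PP^1(\overline\F)$. In particular, $h_1=\alpha^N+\alpha$ requires $n(d-1)\ge N-3$.
\item[(b)] For every $N\ge3$, some model with $d=5$ and $n=s=O(\log N)$ has $h_1=\alpha^N+\alpha^{N-2}$.
\item[(c)] Let $\Char\F=p>0$. Every nonconstant polynomial with $m$ terms and degree less than $p^L$ equals $h_1$ in a model with $d=3p$ and $n=s\le m(3L+1)$.
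\item[(d)] Fix a prime $p$ and let $d=3p$. Given a finite field $\F$ of characteristic $p$ and a model over $\F$, it is coNP-hard to decide whether $\alpha$ is identifiable on $\F$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Lemmas~\ref{lem:crit}, \ref{lem:build}, and~\ref{lem:hard}.
\end{proof}

\subsection{Classification of identifiable models}\label{sec:class}
In this subsection, $\Char\F=0$ and $k$ may be any field between $\F$ and $K$. Hence Theorem~\ref{thm:main} also applies to input-output identifiability and to nonlinear models. We use the usual correspondence for diagonal groups. If $\Gamma\subset(\overline\F^*)^s$ is finite and acts on $\bm q$ by scaling, its fixed field is $\overline\F(\bm q^\Lambda)$, where $\Lambda=\{\lambda\mid\gamma^\lambda=1\text{ for all }\gamma\in\Gamma\}$. This lattice has index $|\Gamma|$, and every lattice of finite index arises in this way.

\begin{lemma}\label{lem:suff}
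Let $k=\F(\bm q^\Lambda)$, with $\Lambda$ of finite index and $q_i\in\F(\alpha_i)$ nonconstant. Then $h_i=q_i^{\ell_i}$. Consequently, the conditions in Theorem~\ref{thm:main} are sufficient.
\end{lemma}
\begin{proof}
By fact~\ref{it:pure}, $k\cap\F(\alpha_i)\subset\F(q_i)$. The diagonal group corresponding to $\Lambda$ multiplies $q_i$ by exactly the $\ell_i$th roots of unity, so the intersection is $\F(q_i^{\ell_i})$. In part (a), $\ell_i$ is odd, so $h_i$ is a bijection of $\PP^1(\R)$. After composing with a real M\"obius transformation, it fixes $\infty$ and defines an injective map $\R\to\R$.
\end{proof}

The next proof uses the argument of Goursat's lemma.

\begin{lemma}\label{lem:galois}
Let $\F$ be algebraically closed, and let all parameters be separated, with inner functions $q_i$. Then $k=\F(\bm q)^\Gamma$ for a finite group $\Gamma\subset\PGL_2(\F)^s$ whose $i$th component acts on $q_i$. Moreover, $\F(h_i)=\F(q_i)^{\Gamma_i}$, where $\Gamma_i$ is the $i$th projection of $\Gamma$.
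\end{lemma}
\begin{proof}
Let $N_i$ be the Galois closure of $\F(\alpha_i)/\F(h_i)$ in an algebraic closure of $K$. Let $G_i$ be its Galois group, and let $U_i\subset G_i$ be the stabilizer of $\alpha_i$. The fields $N_i$ are algebraically independent over the algebraically closed field $\F$, hence linearly disjoint. So their compositum $N$ is Galois over $\F(h_1,\ldots,h_s)$ with group $\prod G_i$, and $K$ is the fixed field of $\prod U_i$. Therefore $k=N^M$ for a subgroup $M\supset\prod U_i$.

The projection of $M$ to $G_i$ has fixed field $k\cap N_i$. This field lies in $N_i^{U_i}=\F(\alpha_i)$, so it equals $\F(h_i)$. Hence the projection is onto. It follows that $V_i=M\cap G_i$, which is normal in $M$, is normal in $G_i$.

For a subgroup $U_i\subset V\subset G_i$, the fixed field of $V\times\prod_{j\ne i}U_j$ is $N_i^V(\alpha_j:j\ne i)$. It contains $k$ exactly when $V\subset M$. By Definition~\ref{def:inner}, $\F(q_i)=N_i^{V_i}$. Thus $\F(\bm q)$ is the fixed field of $\prod V_i$, and $G_i/V_i$ acts faithfully on $\F(q_i)$, necessarily by M\"obius transformations. Take $\Gamma=M/\prod V_i$.
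\end{proof}

\begin{lemma}\label{lem:real}
The condition in Theorem~\ref{thm:main}(a) is necessary.
\end{lemma}
\begin{proof}
A real rational function that is injective on $\R$ is a bijection of $\PP^1(\R)$. Indeed, it maps $\R$ onto an open arc of this circle, and both ends of the arc are its value at $\infty$.

Choose real inner functions and apply Lemma~\ref{lem:galois} over $\CC$. Write $h_i=\theta_i\circ q_i$ with $\theta_i$ real. Since $h_i$ is injective on $\R$, so is $q_i$. Hence $h_i$, $q_i$, and $\theta_i$ are bijections of $\PP^1(\R)$. A general real fibre of $\theta_i$ has exactly one real point, so $|\Gamma_i|=\deg\theta_i$ is odd. The noncyclic finite subgroups of $\PGL_2(\CC)$ are the dihedral groups, $A_4$, $S_4$, and $A_5$, all of even order. So $\Gamma_i$ is cyclic.

Suppose that $\Gamma_i\ne1$. Its two fixed points are the critical points of $\theta_i$, so they are real or form a conjugate pair $z,\bar z$. In the second case, $\Gamma_i$ multiplies $(x-z)/(x-\bar z)$ by roots of unity. It then preserves $\PP^1(\R)$, which contradicts the injectivity of $\theta_i$. So a real M\"obius change of $q_i$ moves the fixed points to $0$ and $\infty$. After these changes, $\Gamma$ is a diagonal group of odd order. Hence $\CC k=\CC(\bm q^\Lambda)$ with $\Lambda$ of odd index, and fact~\ref{it:scalars} gives $k=\R(\bm q^\Lambda)$.
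\end{proof}

\begin{lemma}\label{lem:poly}
Let $k$ be generated by polynomials, and let all parameters be separated. Then the group $\Gamma$ of Lemma~\ref{lem:galois}, taken over $\overline\F$, acts on each $q_i$ by affine maps. After subtracting constants of $\F$ from the $q_i$, we have $k=\F(\bm q^\Lambda)$ with $\Lambda$ of finite index.
\end{lemma}
\begin{proof}
Write the generators as $\bm G(\bm q)$, as in Remark~\ref{rem:inner}. Some $G_j$ involves the $i$th variable. If the $i$th component of $\gamma\in\Gamma$ had a finite pole, then $G_j\circ\gamma=G_j$ would not be a polynomial. So $\Gamma_i$ is a finite group of affine maps, and it fixes the barycentre $m_i$ of an orbit. If $\Gamma_i\ne1$, this finite fixed point is unique. Since $\Gamma=\operatorname{Aut}(\overline\F(\bm q)/\overline\F k)$ is stable under $\operatorname{Gal}(\overline\F/\F)$, we get $m_i\in\F$. If $\Gamma_i=1$, take $m_i=0$. The group $\Gamma$ acts diagonally on the $q_i-m_i$, and we conclude by fact~\ref{it:scalars}.
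\end{proof}

\subsection{Lower and upper bounds for real identifiability}\label{sec:complexity}
\begin{lemma}\label{lem:lower}
For $d\ge1$, we have $L^d_\CC\le_pL^d_\R$.
\end{lemma}
\begin{proof}
Introduce parameters $\beta_1,\ldots,\beta_s,\tau$ and put $\alpha_i=\beta_i+\tau$. Map $\bm g$ to the tuple $(\bm g(\bm\alpha),\tau)$, written in the new parameters, and the box $\R^{s+1}$. If $\bm g\in L^d_\CC$, then all new parameters lie in the identifiable field.

Conversely, suppose that $h(\alpha_i-\tau)\in\CC(\bm g)(\tau)$ for a nonconstant $h$. Replacing $h$ by $1/h$ if necessary, let $a_1,\ldots,a_e$, $e\ge1$, be its finite zeros, with multiplicities. The monic numerator of $h(\alpha_i-\tau)$ as a function of $\tau$ is $\prod_j(\tau-\alpha_i+a_j)$, and its coefficients lie in $\CC(\bm g)$. The coefficient of $\tau^{e-1}$ shows that $\alpha_i\in\CC(\bm g)$.
\end{proof}

Both upper bounds need the inner functions. If polynomials $u_1,\ldots,u_m$ generate $E_i$, then, up to a constant factor,
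\begin{equation}\label{eq:gcd}
q_i(X)-q_i(Y)=\gcd\nolimits_j\bigl(u_j(X)-u_j(Y)\bigr).
\end{equation}
Indeed, both sides are squarefree with constant leading coefficient in $X$, and their roots in $X$ are the conjugates of $Y$ over $\F(q_i(Y))$. This computes $q_i$ in polynomial time.

\begin{lemma}\label{lem:upper}
For fixed $d\ge3$, we have $L^d_\R\le_pL^d_\CC$.
\end{lemma}
\begin{proof}
To \emph{reject} means to output a fixed tuple outside $L^d_\CC$. Reject if some parameter does not occur in $\bm g$. Otherwise, compute $\bm q$ by~\eqref{eq:gcd}, and compute $\bm G(\bm X)$ with $\bm g=\bm G(\bm q)$ by linear algebra. Reject if a directional derivative $\partial_v\bm G$ vanishes for some $v\neq0$, since then $K$ is not algebraic over $k$.

\emph{Step 1: centring.} We normalize a translation one degree at a time, as in shift equivalence testing~\cite{DOS}. For $0\le r<d$, let $W_r$ be the space of degree-$r$ parts of those $\partial_v\bm G$ that have degree at most $r$. It is the same for all translates of $\bm G$. Choose a set $B_r$ of coefficient positions that form a coordinate system on $W_r$.

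If $\deg\partial_v\bm G\le r$, then translation by $v$ preserves the terms of degree greater than $r$ and adds the corresponding element of $W_r$ in degree $r$. Taking $r=d-1,\ldots,0$ in turn, we find a rational translate $\bm G(\bm X+\bm m)$ whose coefficients in all positions of $\bigcup B_r$ vanish. This takes $d$ rounds of linear algebra. The vector $\bm m$ is unique, even over $\CC$: two translates that differ by $v\ne0$ differ by a nonzero element of $W_r$ in degree $r=\deg\partial_v\bm G$. Replace $\bm G$ by this translate and $\bm q$ by $\bm q-\bm m$.

\emph{Step 2: the lattice.} Let $\Lambda$ be generated by the exponent vectors occurring in $\bm G$, so that $k\subset\R(\bm q^\Lambda)$. We claim that all parameters are separated if and only if $\Lambda$ has rank $s$ and $k=\R(\bm q^\Lambda)$. One direction is Lemma~\ref{lem:suff}.

For the other, Lemma~\ref{lem:poly} shows that the elements of $\Gamma$ are maps $\bm X\mapsto\gamma\bm X+v$, with $\gamma$ diagonal, that fix $\bm G$. The tuple $\bm G(\bm X+v)=\bm G(\gamma^{-1}\bm X)$ has the same vanishing coefficients as $\bm G$. By the uniqueness in Step~1, $v=0$. So $k=\R(\bm q^{\Lambda'})$ for a lattice $\Lambda'$ of finite index. Invariance of $\bm G$ gives $\Lambda\subset\Lambda'$, and $k\subset\R(\bm q^\Lambda)$ gives the opposite inclusion. This proves the claim.

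Reject if $\Lambda$ has rank less than $s$. Compute the $\ell_i$, and reject if some $q_i^{\ell_i}$ is not injective on $D_i$. For this, it suffices to test whether $q_i$ (for odd $\ell_i$) or $q_i^2$ (for even $\ell_i$) is monotone on $D_i$, which Sturm sequences do in polynomial time. It remains to decide whether $k=\R(\bm q^\Lambda)$.

\emph{Step 3: the quotient.} Although the index of $\Lambda$ may be exponential, $\bm G$ has small degree in a suitable basis of $\Lambda$. Let $\theta_1,\ldots,\theta_s$ be the Hermite normal form basis of the dual lattice $\Lambda^*$, which is computable in polynomial time~\cite{KB}. Since $\Lambda^*\supset\Z^s$, the diagonal entries are reciprocals of positive integers. The other entries are reduced modulo these, so all entries lie in $[0,1]$.

Let $\lambda_1,\ldots,\lambda_s$ be the dual basis of $\Lambda$, and put $t_j=\bm q^{\lambda_j}$. For an exponent vector $\mu$ of $\bm G$,
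\[
\bm q^\mu=\prod_jt_j^{\langle\theta_j,\mu\rangle},\qquad\langle\theta_j,\mu\rangle\in\{0,1,\ldots,d\}.
\]
Thus $\bm g=\widetilde{\bm G}(\bm t)$, where $\widetilde{\bm G}$ has as many terms as $\bm G$ and degree at most $sd$. The $t_j$ are algebraically independent, and the remaining condition is $\CC(\widetilde{\bm G})=\CC(\bm t)$.

\emph{Step 4: degree reduction.} We follow~\cite{BCW}. Split a term of degree $e\ge4$ as $cM_1M_2$, with monomials of degree at most $\lceil e/2\rceil$. Add variables $z_1,z_2$ and components $z_1+M_1$, $z_2+M_2$. Subtract $c(z_1+M_1)(z_2+M_2)$ from the component containing the term. By fact~\ref{it:pure}, this preserves whether the components generate the whole field. The term is replaced by four terms of degree at most $3+(e-3)/2$ and three of degree at most two. So $O(e^2)$ such steps per original term bring the degree down to three.
\end{proof}

For a general model~\eqref{eq:sys}, the $g_j$ of Lemma~\ref{lem:io} can have exponentially many terms. The next criterion avoids expanding them. Write $\partial_i=\partial/\partial\alpha_i$.

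\begin{lemma}\label{lem:criterion}
Let $k=\R(\bm g)$, where $\bm g$ is a tuple of polynomials whose Jacobian matrix has rank $s$. For each $i$, choose $j(i)$ with $\partial_ig_{j(i)}\ne0$, and put $w_i=\partial_ig_{j(i)}/\partial_iq_i$. The model is identifiable on $\R^s$ if and only if
\begin{enumerate}
\item[(i)] each $q_i$ is injective on $\R$;
\item[(ii)] $\partial_ig_j/\partial_ig_{j(i)}\in k$ for all $i,j$;
\item[(iii)] $q_1,\ldots,q_s\in k(w_1^2,\ldots,w_s^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that (ii) holds. Then each derivation $(\partial_ig_{j(i)})^{-1}\partial_i$ preserves $k$. By the rank assumption, $\alpha_l$ has a monic minimal polynomial $P$ over $k$. For $i\ne l$, applying the $i$th derivation to $P(\alpha_l)=0$ gives an equation of smaller degree over $k$. Hence $\partial_i$ kills the coefficients of $P$. They therefore lie in $k\cap\R(\alpha_l)$, and they are not all constant. So all parameters are separated.

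Now suppose that all parameters are separated. By Lemma~\ref{lem:poly}, we may assume that $k=\R(\bm q^\Lambda)$, since shifting $q_i$ affects none of the conditions. The derivation $(q_i/\partial_iq_i)\partial_i$ multiplies $\bm q^\lambda$ by $\lambda_i$, so it preserves $k$. This gives (ii), and also $q_iw_i\in k\setminus\{0\}$. Hence
\[
k(w_1^2,\ldots,w_s^2)=\R(\bm q^{\Lambda+2\Z^s}).
\]
So (iii) says that $\Lambda+2\Z^s=\Z^s$, that is, all $\ell_i$ are odd. Finally, an injective real polynomial is surjective. Thus $q_i^{\ell_i}$ is injective on $\R$ exactly when $q_i$ is injective and $\ell_i$ is odd.
\end{proof}

\begin{lemma}\label{lem:lin}
Theorem~\ref{thm:complexity}(b) holds.
\end{lemma}
\begin{proof}
All random choices below are integers of polynomial length, and they succeed with high probability by the Schwartz--Zippel lemma. Evaluation at a random point finds the number $r$ of Lemma~\ref{lem:io} and a nonzero maximal minor of the rows $C,\ldots,CA^{r-1}$. Cramer's rule expresses each $g_j$ as a quotient of determinants. These determinants and their partial derivatives have polynomial degree and division-free programs of polynomial size~\cite{Berk}. Evaluate the Jacobian matrix of $\bm g$ at a random point, and reject if its rank is less than $s$.

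Let $\delta$ be a polynomial bound for $\deg\bm g$. The coefficients of $g_j$ with respect to the parameters other than $\alpha_i$ span a subspace of $\Q[\alpha_i]$ of dimension at most $\delta+1$. The same subspace is spanned by $\delta+1$ random specializations of those parameters in $g_j$. So~\eqref{eq:gcd} yields $q_i$, and we test condition (i) of Lemma~\ref{lem:criterion} directly. By fact~\ref{it:scalars}, conditions (ii) and (iii) are instances of field membership.
\end{proof}

Let $\mathbf{AM}$ be the Arthur--Merlin class, which lies in the polynomial hierarchy. Let $\exists\R$ be the class of the existential theory of the reals. Deciding whether a polynomial of degree four over $\Q$ has a real zero is $\exists\R$-complete~\cite{SS}.

\begin{corollary}
Assume the generalized Riemann hypothesis. Then $L_{\mathrm{lin}}$ and $L^d_\R$, for fixed $d\ge3$, lie in $\mathbf{coAM}$. If injectivity of polynomial maps $\R^s\to\R^s$ is Karp reducible to one of them, then $\exists\R\subset\mathbf{AM}$.
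\end{corollary}
\begin{proof}
The class $\mathbf{AM}$ is closed under bounded-error randomized reductions. By Theorem~\ref{thm:complexity}, it therefore suffices to show that the condition $f\notin\CC(\bm w)$ is in $\mathbf{AM}$. We use random specialization, as in~\cite{HOPY,DGHP}. Let $Q$ be the product of the denominators, and let
\[
S=\{a\in\CC^s\mid\exists b\in\CC^s:\ Q(a)Q(b)\ne0,\ \bm w(a)=\bm w(b),\ f(a)\ne f(b)\}.
\]
In characteristic zero, $f\notin\CC(\bm w)$ exactly when $S$ is Zariski dense. Eliminating one block of quantifiers gives singly exponentially many polynomials of singly exponential degree~\cite{FGM}. So either $S$ or its complement lies in a hypersurface of singly exponential degree, and it suffices to test a random integer point $a$ of polynomial length. With one variable per program step and per inequation, $a\in S$ becomes the solvability over $\CC$ of a system of polynomial size. Under the stated hypothesis, this problem is in $\mathbf{AM}$~\cite{Koiran}. The last claim follows by taking $P$ of degree four in~\eqref{eq:knap}.
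\end{proof}

\subsection{The identifiable function of one parameter}\label{sec:one}
The following proof adapts Stein's count of the components of reducible fibres~\cite{Stein,Bodin}. The bounds in~\cite{Stein,Vistoli,Bodin} depend on the degree of the pencil, which can be exponential here. We use the factors of the Jacobian instead.

\begin{lemma}\label{lem:crit}
Theorem~\ref{thm:one}(a) holds.
\end{lemma}
\begin{proof}
We may assume that $\F$ is algebraically closed. Write $h=h_1=H(\bm g)$, where $H=P/Q$ with coprime $P,Q\in\F[z_1,\ldots,z_n]$. Put $P_b=P-bQ$ for $b\in\F$, and $P_\infty=Q$. These polynomials are pairwise coprime, and at most one is constant. For $b=\infty$, read $h-b$ as $1/h$. Let $\nu_0$ count the irreducible factors of $J$ that lie in $\F[\alpha]$, and let $\nu_1=\nu-\nu_0$.

\emph{Step 1.} Let $f\in\F[\bm\alpha]$ and $\pi\in\F[\bm z]$ be irreducible, with $f\nmid J$ and $f\mid\pi(\bm g)$. We claim that
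\begin{equation}\label{eq:ord}
\ord_fR(\bm g)=\ord_\pi R\qquad\text{for all nonzero }R\in\F(\bm z).
\end{equation}
The differentials $dg_j$ are independent at a general point of the hypersurface $f=0$. So the restriction of $\bm g$ to it has rank at least $n-1$. The prime ideal $\{R\in\F[\bm z]: f\mid R(\bm g)\}$ therefore has height at most one, and it equals $(\pi)$. Some $\partial\pi/\partial z_j$ lies outside this ideal. Hence the differential of $\pi(\bm g)$ does not vanish identically on $f=0$, and $\ord_f\pi(\bm g)=1$. This proves~\eqref{eq:ord}.

\emph{Step 2.} Let $B$ be the set of values $b=h(a)$ at critical points $a\in\F$ with $\alpha-a\nmid J$. At most $\nu_0+1$ critical values lie outside $B$. So we must show that $|B|\le\nu_1+2$, and we may assume that $B\neq\varnothing$. For such $a$ and $b$, the polynomial $\alpha-a$ divides $\pi(\bm g)$ for some irreducible factor $\pi$ of $P_b$. By~\eqref{eq:ord}, $\ord_\pi P_b=\ord_{\alpha-a}(h-b)\ge2$. Thus $P_b$ has a repeated factor for every $b\in B$.

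\emph{Step 3.} Let $B'$ consist of $B$ and the value $b$ with constant $P_b$, if there is one. Let $r_b$ be the number of distinct irreducible factors of $P_b$. For $b\in B'$, these factors generate a free abelian group $\mathcal U\subset\F(\bm z)^*/\F^*$ of rank $\sum_{b\in B'}r_b$. Map $R\in\mathcal U$ to the vector in $\Z^{\nu_1}$ of the orders of $R(\bm g)$ along the factors of $J$ outside $\F[\alpha]$.

Let $f\notin\F[\alpha]$ be irreducible with $f\nmid J$. Then $f$ divides no $\pi(\bm g)$ with $\pi\mid P_b$, since otherwise~\eqref{eq:ord} would give $\ord_f(h-b)>0$. So if $R$ is in the kernel of our map, then $R(\bm g)\in\F(\alpha)\cap k=\F(h)$. Hence $R\in\F(H)$, and $R$ is a constant times $\prod_bP_b^{n_b}$ with $\sum_b n_b=0$. Coprimality forces $n_b=0$ for $b\notin B'$. The kernel therefore has rank at most $|B'|-1$, and
\begin{equation}\label{eq:rank}
\sum_{b\in B'}(r_b-1)\le\nu_1-1.
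\end{equation}

\emph{Step 4.} Call $b$ \emph{exceptional} if $P_b$ has no factor of multiplicity one; this includes a constant $P_b$. Restrict $H$ to a general line, obtaining a rational function of degree $e\ge1$. Each exceptional fibre has at most $e/2$ finite points. By the Riemann--Hurwitz formula, any four fibres together have at least $4e-(2e-2)=2e+2$ points, of which at most one is infinite. So there are at most three exceptional values.

By Step~2, a nonexceptional $b\in B$ contributes at least $1$ to~\eqref{eq:rank}. An exceptional $b\in B$ contributes at least $0$, and a constant $P_b$ contributes $-1$. Hence $|B|-3\le\nu_1-1$, as required.

Finally, $\nu\le\deg J\le n(d-1)$. For $N\ge2$, the polynomial $\alpha^N+\alpha$ has $N$ critical values: $\infty$ and the numbers $a(1-1/N)$ with $a^{N-1}=-1/N$.
\end{proof}

\begin{remark}
The bound in terms of $\nu$ is sharp up to the additive constant. For $n=s=1$ and a general polynomial $g_1$ of degree at least two, $h_1=g_1$ has $\nu+1$ critical values.
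\end{remark}

Our constructions mask intermediate results by new parameters, in the manner of randomizing polynomials~\cite{IK,AIK}.

\begin{lemma}\label{lem:build}
Parts (b) and (c) of Theorem~\ref{thm:one} hold. For fixed $p$, the model in (c) is computable in polynomial time from the list of terms, with exponents in binary.
\end{lemma}
\begin{proof}
We start with the tuple $(h)$, where $h$ is the required function, and repeatedly replace one component by several. Let $k\subset K$ be the fields generated by the current components and parameters. Each step replaces $k$ by $k(T)$, with $T$ algebraically independent over $K$, and adds $|T|$ components and $|T|$ parameters. So the components stay algebraically independent. By fact~\ref{it:pure}, the intersection with $\F(\alpha)$ stays equal to $\F(h)$.

For (b), let the current component be $z=u\alpha^M$, initially with $u=\alpha^2+1$ and $M=N-2$. Write $M=2M_1+e$ with $e\in\{0,1\}$. With new parameters $w,u_1$, replace $z$ by
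\[
a=u\alpha^ew^2,\qquad b=wu_1,\qquad z_1=u_1\alpha^{M_1}.
\]
Since $az_1^2=b^2z$, the new field is $k(b,z_1)$. Also $K(b,z_1)=K(w,u_1)$, so $b,z_1$ are independent over $K$. Continue with $z_1$ until the exponent is zero. This takes $O(\log N)$ steps, and all final components have degree at most five.

For (c), let $h=\sum_{j=1}^mc_j\alpha^{M_j}$. With new parameters $r_1,\ldots,r_{m-1}$ and $r_0=r_m=0$, replace $h$ by the $m$ components $c_j\alpha^{M_j}+r_j-r_{j-1}$. Their sum is $h$, and the first $m-1$ are independent over $\F(\alpha)$. Each has the form $z=u\alpha^M+v$, with $u\ne0$ and $\deg u,\deg v\le1$. If $M>0$, write $M=pM_1+e$ with $0\le e<p$. With new parameters $w,u_1,v_1$, replace $z$ by
\[
a=u\alpha^ew^p,\qquad b=wu_1,\qquad c=b^pv-av_1^p,\qquad z_1=u_1\alpha^{M_1}+v_1.
\]
Additivity of the Frobenius map gives $az_1^p+c=b^pz$. So the new field is $k(a,b,z_1)$. The field $K(a,b,z_1)$ contains $w^p$, hence also $u_1^p$ and $v_1^p$, so $a,b,z_1$ are independent over $K$. The degrees of $a,b,c$ are at most $3p$. We continue with $z_1$, and each term needs at most $L$ steps.
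\end{proof}

\begin{lemma}\label{lem:hard}
Theorem~\ref{thm:one}(d) holds, with $\F$ given by an irreducible polynomial over $\F_p$.
\end{lemma}
\begin{proof}
Take a 3-CNF formula with variables $\xi_1,\ldots,\xi_v$ and $r\ge2$ clauses. Interpret $\xi_i\in\F_p$ as true when $\xi_i^{p-1}=1$. The truth value of the $j$th clause is then a polynomial $C_j(\bm\xi)$ of degree at most $3(p-1)$ with values in $\{0,1\}$. Put $m=v+r$, and define
\[
\Phi\colon\F_p^m\to\F_p^m,\qquad\Phi(\bm\xi,\bm\eta)=\bigl(\bm\xi,\ (\eta_j-C_j(\bm\xi)\eta_{j+1})_{j\in\Z/r\Z}\bigr).
\]
For fixed $\bm\xi$, the second block is linear in $\bm\eta$ with determinant $1-\prod_jC_j(\bm\xi)$. So $\Phi$ is injective exactly when the formula is unsatisfiable.

We pass to one variable as in~\cite{KS}. For fixed $p$, the field $\F=\F_{p^m}$ can be constructed in deterministic polynomial time~\cite{Shoup}. Identify $\F$ with $\F_p^m$ by choosing a basis. Each coordinate function has the form $\alpha\mapsto\sum_{i<m}(\omega\alpha)^{p^i}$, where $\omega$ belongs to the dual basis for the trace. Substitution represents $\Phi$ by a nonconstant $h\in\F[\alpha]$ with $m^{O(p)}$ terms and degree less than $p^{m+2}$. Lemma~\ref{lem:build} gives, in polynomial time, a model with $h_1=h$. In this model, $\alpha$ is identifiable on $\F$ exactly when $h$ is injective on $\F$, that is, when the formula is unsatisfiable.
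\end{proof}

\begin{remark}
We do not decide whether the equivalent problems in Theorem~\ref{thm:complexity}(a) are coNP-hard. We also leave open whether Theorem~\ref{thm:complexity} extends to rational coefficients, and whether a polynomial bound on the number of critical values holds in characteristic zero without algebraic independence.
\end{remark}

\end{document}
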